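\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Hq}{\bar{H}}
\newcommand{\DoF}{\mathsf{DoF}(\mathbf{H})}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\title{Exact Degrees of Freedom Below 3/2 for a Class of\\ Three-User Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a result of Stotz et al., 2016, a fully connected three-user constant interference channel has $3/2$ degrees of freedom (DoF) if none of its normalized direct gains lies in $\Q(h)$, where $h$ is the cross ratio of the channel. The present paper asks how many DoF remain when this injectivity condition fails. Let $h$ be transcendental, let only the first direct gain lie in $\Q(h)$, and let this gain be an integer polynomial in $h$ of degree $d$ whose coefficients have absolute values summing to at most $d/18-1$. We prove that the channel has exactly $(3d+1)/(2d+1)$ DoF if the leading coefficient is $\pm1$, and strictly more otherwise. The bound on the coefficients is optimal up to a constant factor, and the criterion extends to rational functions with no pole at zero and no zero at infinity. For arbitrary $h$, we show that the DoF loss is $(1+o(1))/(4d)$, where $d$ is the smallest degree of a representation of a direct gain, provided that this representation has coefficients of size $2^{o(d)}$.
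\end{abstract}

\section{INTRODUCTION}
Interference alignment \cite{CJ} yields $K/2$ degrees of freedom (DoF) in almost all constant $K$-user single-antenna interference channels (ICs) \cite{Mot}. Fully connected ICs with rational gains and $K\ge3$ are among the exceptions \cite{EO,WSV}. Stotz and B\"olcskei \cite{SB} expressed the DoF of almost all ICs through Shannon entropy and related the evaluation of their formula for rational gains to hard problems in additive combinatorics. Stotz et al.\ \cite{SJBS} gave an injectivity condition that guarantees $1/2$ DoF per user. G\"ul et al.\ \cite{GBS,GSJBS} showed it to be necessary for almost all channel matrices. For three users, their argument writes a direct gain violating the condition as a rational function of a single cross gain and proceeds by induction on the degree $d$ of this function.

The present paper asks whether this degree determines the number of DoF. The natural candidate is $(3d+1)/(2d+1)$, the value attained by the alignment scheme of Cadambe and Jafar \cite{CJ} when it is stopped after $d$ steps. Our main contribution is a necessary and sufficient condition for this candidate to be exact, for a class of channels with transcendental cross gain and small coefficients. The condition is arithmetic and involves only three coefficients of the rational function. We are not aware of an earlier example of a fully connected constant three-user single-antenna IC whose DoF are known exactly and lie strictly between $1$ and $3/2$. We further show that, for every cross gain, the degree determines the DoF loss to first order if the coefficients are subexponential in $d$.

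The closest earlier results either restrict the class of codes or determine orders of magnitude. Bresler and Tse \cite{BT} found the exact DoF of vector space schemes for three users with finite channel diversity. Li and \"Ozg\"ur \cite{LO} bounded such schemes for more users by means of an alignment width, of which our quantity $\Delta$ is an entropic counterpart. Rational functions of the cross ratio also appear as obstructions to linear alignment in network coding \cite{Meng}. For the related problem of sum-difference exponents, Tao \cite{Tao} measured rational functions by their degree and coefficient size, and E.~Li \cite{Li} proved that the deficit of the exponent is inversely proportional to this measure, up to constant factors. Our converses apply to all codes and do not rely on a DoF-formula that holds only almost everywhere. The tools are entropic sumset inequalities \cite{KV,GMT}, a minimization argument modeled on \cite{Pet,GGMT}, and the achievability result in \cite{SB}.

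\section{SYSTEM MODEL}
Receiver $i$ of a real three-user IC observes
\begin{equation*}
Y_i=\sqrt{\snr}\sum_{j=1}^3h_{ij}X_j+Z_i,\qquad i=1,2,3.
\end{equation*}
The matrix $\mathbf H=(h_{ij})$ is constant, known to all terminals, and has no zero entries. The noise samples are i.i.d., have a density with differential entropy larger than $-\infty$, and satisfy $H(\lfloor Z_i\rfloor)<\infty$. Messages are independent, and each codeword of block-length $n$ has squared norm at most $n$. We write $\DoF$ for the limit superior, as $\snr\to\infty$, of the sum-capacity divided by $\frac12\log\snr$. Logarithms are to the base $2$.

Scaling rows and columns by nonzero constants preserves the DoF \cite{EO,WSV}. As in \cite{GBS}, we may therefore take
\begin{equation}\label{normal}
\mathbf H=\begin{pmatrix}g_1&1&1\\1&g_2&1\\1&h&g_3\end{pmatrix},\qquad g_1,g_2,g_3,h\neq0,
\end{equation}
where $h=h_{13}h_{21}h_{32}/(h_{12}h_{23}h_{31})$ is the cross ratio. Inputs $V_1,V_2,V_3$ produce the noiseless outputs $g_iV_i+J_i$, with interference terms
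\begin{equation*}
J_1=V_2+V_3,\qquad J_2=V_1+V_3,\qquad J_3=V_1+hV_2 .
\end{equation*}

\section{MAIN RESULTS}
For the matrix (\ref{normal}), the condition in \cite{SJBS} requires $(w_1,w_2)\mapsto w_1+g_iw_2$ to be injective on pairs of values at $h$ of polynomials with nonnegative integer coefficients. It fails for user $i$ exactly when $g_i\in\Q(h)$, that is, when
\begin{equation}\label{rep}
g_i=\frac{P(h)}{Q(h)},\qquad P(t)=\sum_{k=0}^da_kt^k,\quad Q(t)=\sum_{k=0}^db_kt^k,\quad a_k,b_k\in\Z,\quad Q(h)\ne0 .
\end{equation}
We set
\begin{equation*}
s:=\sum_{k=0}^d\big(|a_k|+|b_k|\big)\ge2,\qquad D(y):=\frac{3y+1}{2y+1}=\frac32-\frac1{4y+2},
\end{equation*}
and consider the condition
\begin{equation*}
|a_d|=|b_0|=1\qquad\text{and}\qquad b_d\in\{0,a_d\}.\tag{$*$}
\end{equation*}

\begin{theorem}\label{thm1}
Let $h$ be transcendental and $g_2,g_3\notin\Q(h)$. Let $g_1$ be as in (\ref{rep}), where $d\ge1$, $a_db_0\ne0$, and $P,Q$ have no common factor in $\Z[t]$ other than $\pm1$. Then $\DoF\ge D(d)$, and the following statements hold.
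\begin{enumerate}
\item[(i)] If $(*)$ holds and $s\le d/18$, or if $g_1=\pm h^d$, then $\DoF=D(d)$.
\item[(ii)] If $(*)$ fails, then $\DoF>D(d)$.
\item[(iii)] If $Q=1$ and $|a_0|\ge1100\,d$, then $\DoF>D(d)$.
\end{enumerate}
In particular, for $s\le d/18$ we have $\DoF=(3d+1)/(2d+1)$ if and only if $(*)$ holds.

\textit{Proof:} See Section \ref{sec1}.
\end{theorem}

\begin{remark}
For $Q=1$, condition $(*)$ says that $a_d=\pm1$. Under the assumptions of Theorem \ref{thm1}, the gains $g_1=h,h^2,h^3,\dots$ give exactly $4/3,7/5,10/7,\dots$ DoF. The gain $h^d+1$ gives exactly $D(d)$ for $d\ge54$, whereas $2h^d$ gives strictly more for every $d\ge1$. The gain $h^d+1100d$ satisfies $(*)$ and also gives strictly more. Hence the restriction on $s$ in (i) can be relaxed by at most a constant factor.
\end{remark}

Theorem \ref{thm1} does not evaluate the DoF when the inequality is strict. The next result bounds the excess and applies to every matrix (\ref{normal}) that violates the injectivity condition.

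\begin{theorem}\label{thm2}
Let $h,g_1,g_2,g_3$ be nonzero real numbers, and suppose that (\ref{rep}) holds for some user $i$. Then
\begin{equation*}
\DoF\le D\big(d+11\lceil\log s\rceil+5\big).
\end{equation*}
If, in addition, $d\ge1$ and none of $g_1,g_2,g_3$ has a representation (\ref{rep}) with smaller $d$, then $\DoF\ge D(d-1)$.

\textit{Proof:} See Section \ref{sec2}.
\end{theorem}

\begin{remark}
Along any sequence of channels for which the minimal degree $d$ tends to infinity and $\log s=o(d)$, Theorem \ref{thm2} gives $3/2-\DoF=(1+o(1))/(4d)$.
\end{remark}

\section{CHAINING RESULTS}
Our lower bounds rest on the following result, which is \cite[Prop.~1]{SB} with the logarithm of the inverse contraction parameter set to the largest output entropy.

\begin{proposition}\label{ach}
For every $\mathbf H$ and all independent real random variables $V_1,V_2,V_3$ that take finitely many values and are not all constant,
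\begin{equation*}
\DoF\ge\frac{\sum_i\big[H(g_iV_i+J_i)-H(J_i)\big]}{\max_iH(g_iV_i+J_i)}.
\end{equation*}
\end{proposition}

For the upper bounds we work with random vectors taking finitely many values in $\mathbb R^n$, and we write $\Hq(A):=H(\lfloor A\rfloor)$, with the floor taken componentwise. The notation $\alpha\lesssim\beta$ stands for $\alpha\le\beta+Cn$, where $C$ depends only on $\mathbf H$, $P$, $Q$, and the noise distribution. We write $\alpha\approx\beta$ if this holds in both directions. All indices, scalars, and numbers of summands in the converse proofs are bounded in terms of these data. Counting the unit cubes that meet a given box shows that $\Hq(cA)\approx\Hq(A)$ for fixed $c\neq0$, and that $\Hq(A)\approx\Hq(A')$ if the components of $A-A'$ are bounded by a constant. We first collect known inequalities; see \cite{KV} for (\ref{kv}) and \cite{GMT} for (\ref{tri}).

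\begin{lemma}
For independent $A,B,N$,
\begin{align}
&\Hq(A)\lesssim\Hq(A+B)\lesssim\Hq(A)+\Hq(B),\label{mono}\\
&\Hq(A+B+N)-\Hq(B+N)\lesssim\Hq(A+N)-\Hq(N),\label{kv}\\
&\Hq(A\pm B)\lesssim\Hq(A+N)+\Hq(B+N)-\Hq(N).\label{tri}
\end{align}
With the minus sign, (\ref{tri}) requires only that $N$ be independent of the pair $(A,B)$. Further, if $N_1,\dots,N_k$ and the tuple $(A_1,\dots,A_k)$ are mutually independent, then
\begin{equation}\label{multi}
\Hq\Big(\sum_j(A_j+N_j)\Big)-\Hq\Big(\sum_jN_j\Big)\lesssim\sum_j\big[\Hq(A_j+N_j)-\Hq(N_j)\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
After replacing each vector by its floor, it suffices to treat Shannon entropy, for which (\ref{mono}) is standard. The left-hand side of (\ref{multi}) is the mutual information between $(A_j)_j$ and $\sum_j(A_j+N_j)$. By data processing it is at most $H((A_j+N_j)_j)-\sum_jH(N_j)$, which gives (\ref{multi}). The case $k=2$, $A_2=0$ is (\ref{kv}). Combining (\ref{mono}) and (\ref{kv}) yields (\ref{tri}) with the plus sign. For the minus sign, note that $H(A+N,B+N)\ge H(A-B)+H(A+N\,|\,A,B)=H(A-B)+H(N)$.
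\end{IEEEproof}

A \emph{triple} $V=(V_1,V_2,V_3)$ consists of independent random vectors taking finitely many values in $\Z^n$. We associate with it
\begin{equation}\label{defs}
\ell_i:=\Hq(g_iV_i+J_i),\quad r_i:=\ell_i-\Hq(J_i),\quad r:=\sum_ir_i,\quad\Delta:=\sum_i\big[\Hq(J_i)-\Hq(V_i)\big].
\end{equation}
By (\ref{mono}), we have $\Delta\gtrsim0$, $r_i\lesssim\Hq(V_i)$, and $\Hq(J_j)\gtrsim\Hq(V_k)$ for $j\ne k$.

\begin{lemma}\label{fano}
Let $y\ge0$ and $\{i,j,k\}=\{1,2,3\}$. If $r_i\lesssim y\Delta+\Hq(J_j)-\Hq(V_k)$ for all $n$ and all triples, then $\DoF\le D(y)$.
\end{lemma}
\begin{IEEEproof}
If $A$ is independent of the noise vector $Z$, then $I(A;A+Z)\approx\Hq(A)$. Indeed, the differential entropy of $A+Z$ is at most $H(\lfloor A+Z\rfloor)\lesssim\Hq(A)$, while $H(\lfloor A\rfloor\,|\,\lfloor A+Z\rfloor)\le H(\lfloor Z\rfloor)+n$.

Given a code for $\snr\ge1$ with random codewords $X_u$, set $V_u=\lfloor\sqrt{\snr}\,X_u\rfloor$ for $u=1,2,3$. Then
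\begin{equation*}
I(X_u;Y_u)=I(X_1,X_2,X_3;Y_u)-I(X_1,X_2,X_3;Y_u\,|\,X_u)\approx r_u .
\end{equation*}
The power constraint gives $\ell_u\lesssim\Lambda:=\frac n2\log\snr$. Hence $\Delta\lesssim3\Lambda-2r$ and $\Hq(J_j)-\Hq(V_k)\lesssim\Lambda-r_j-r_k$. The hypothesis now yields $r\lesssim y(3\Lambda-2r)+\Lambda$, that is, $r\lesssim D(y)\Lambda$. Fano's inequality completes the proof.
\end{IEEEproof}

We next arrange the dilates of the inputs in a chain by setting
\begin{equation*}
T_{3k}:=h^kV_2,\qquad T_{3k+1}:=h^kV_3,\qquad T_{3k+2}:=h^kV_1 .
\end{equation*}
Let $U_j$ be copies of $T_j$ that are independent of each other and of $V$. Each sum $U_j+U_{j+1}$ is distributed as a dilate of $J_1$, $J_2$, or $J_3$, in cyclic order. For $i<j$, define
\begin{equation*}
\Gamma(i,j):=\sum_{k=i}^{j-1}\Hq(U_k+U_{k+1})-\sum_{k=i+1}^{j-1}\Hq(U_k).
\end{equation*}
It follows directly that
\begin{equation}\label{gamma}
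\Gamma(i,j)+\Gamma(j,k)-\Hq(U_j)=\Gamma(i,k),\qquad\Gamma(j,j+3k)\approx\Hq(U_j)+k\Delta .
\end{equation}
Finally, let
\begin{equation*}
\rho_j:=\Gamma(j-1,j+1)-\Hq(U_{j-1}+U_{j+1}),\qquad\rho:=\max\{\rho_1,\rho_2,\rho_3\},
\end{equation*}
so that $\rho_{j+3}\approx\rho_j$. The next lemma shows that omitting an interior term of the chain saves $\rho_j$, while adding a further interior term costs at most a constant times $\rho$. The exact converse comes from offsetting these two effects.

\begin{lemma}\label{chain}
The following statements hold, as do their mirror images with the order of the indices reversed.
\begin{enumerate}
\item[(a)] Let $\mathcal O$ be a set of pairwise nonadjacent indices strictly between $i$ and $j$, and let $B=\sum_{k\in[i,j]\setminus\mathcal O}U_k$. Then
\begin{equation*}
\Hq(B)\lesssim\Gamma(i,j)-\sum_{k\in\mathcal O}\rho_k,\qquad\Hq(B\pm U_{j+2})\lesssim\Gamma(i,j+2)-\sum_{k\in\mathcal O}\rho_k .
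\end{equation*}
\item[(b)] $0\lesssim\Hq(U_{j-1}+U_j+U_{j+1})-\Hq(U_{j-1}+U_{j+1})\lesssim\rho$.
\item[(c)] Let $B$ be a sum of independent vectors that include copies of $U_{j-2},\dots,U_{j+2}$. Let $U$ be a copy of $U_j$ independent of $B$, and let $c\in\Z$. Then $\Hq(B+cU)\lesssim\Hq(B)+3|c|\rho$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Add the summands of $B$ from left to right. By (\ref{kv}), appending $U_{k'}$ after $U_k$ increases $\Hq$ by $\lesssim\Hq(U_k+U_{k'})-\Hq(U_k)$. Summing these increments gives the first bound. Appending $\pm U_{j+2}$ costs $\lesssim\Hq(U_j\pm U_{j+2})-\Hq(U_j)$, and $\Hq(U_j\pm U_{j+2})\lesssim\Gamma(j,j+2)$ by (\ref{tri}) with $N=U_{j+1}$. This gives the second bound.

(b) Use (\ref{mono}), and apply (a) to the interval $[j-1,j+1]$ with $\mathcal O=\emptyset$.

(c) Let $N$ be a sum of $|c|$ fresh independent copies of $U_{j-1}+U_{j+1}$. By (\ref{multi}) and (b), $\Hq(|c|U+N)-\Hq(N)\lesssim|c|\rho$. Each of the $2|c|$ summands of $N$ has copies of both its neighbors in $B$, so (\ref{kv}) and (b) give $\Hq(B+N)\lesssim\Hq(B)+2|c|\rho$. Now apply (\ref{tri}) to $B\pm|c|U$.
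\end{IEEEproof}

\section{PROOF OF THEOREM \ref{thm1}}\label{sec1}

\subsection{The upper bound in (i)}
By (\ref{gamma}), $\Gamma(0,3d+2)\approx\Hq(J_1)+d\Delta+\Hq(J_2)-\Hq(V_3)$. In view of Lemma \ref{fano}, it suffices to show that
\begin{equation}\label{goal}
\ell_1\lesssim\Gamma(0,3d+2).
\end{equation}
If $g_1=\pm h^d$, then $\ell_1=\Hq(U_0+U_1\pm U_{3d+2})\lesssim\Hq(U_0+\dots+U_{3d}\pm U_{3d+2})$, and (\ref{goal}) follows from Lemma \ref{chain}(a).

Now assume $(*)$ and $d\ge18s$. We have
\begin{equation*}
Q(h)(g_1V_1+J_1)=\sum_{j=0}^{3d+2}c_jT_j,\qquad c_{3k}=c_{3k+1}=b_k,\quad c_{3k+2}=a_k ,
\end{equation*}
with $\sum_j|c_j|\le2s$. Condition $(*)$ says that, at each end of this sum, the outermost coefficient is $\pm1$ and its neighbor either equals it or vanishes.

\textit{Cutting the chain.} For $0\le k\le d$, call the block $\{3k,3k+1,3k+2\}$ \emph{occupied} if $(a_k,b_k)\ne(0,0)$. Call it \emph{free} if neither it nor an adjacent block is occupied. Blocks $0$ and $d$ are occupied, and at least $d+1-3s$ blocks are free. Fix a free block $k_0$ and put $m=3k_0+1$. Then $c_j=0$ for $|j-m|\le4$. From every free block other than $k_0-1,k_0,k_0+1$, select the index lying in a fixed residue class modulo $3$ on which $\rho_j\approx\rho$. The selected indices form a set $\mathcal O$ with
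\begin{equation}\label{count}
|\mathcal O|\ge d-2-3s\ge14s .
\end{equation}
No index in $\mathcal O$ is within distance $3$ of an occupied block.

Let $A_-=\sum_{j<m}c_jT_j$ and $A_+=\sum_{j>m}c_jT_j$. The dependent version of (\ref{tri}) gives
\begin{equation}\label{cut}
\ell_1\approx\Hq(A_-+A_+)\lesssim\Hq(A_-+U_m)+\Hq(-A_++U_m)-\Hq(U_m).
\end{equation}
We claim that, for both signs,
\begin{equation}\label{half}
\Hq(A_-\pm U_m)\lesssim\Gamma(0,m)+\Big(7\sum_{j<m}|c_j|-|\mathcal O\cap[0,m]|\Big)\rho .
\end{equation}
Of the end coefficients, the proof will use only that $c_0=\pm1$ and $c_1\in\{0,c_0\}$. After a change of sign we may take $c_0=1$.

\textit{Removing the dependence.} Write each $c_jT_j$ with $3\le j<m$ as a sum of $|c_j|$ terms $\tau T_j$, where $\tau=\pm1$. Let $N$ be a fresh independent copy of $-\tau(U_{j-1}+U_{j+1})$. For any $A$, possibly dependent on $T_j$, the dependent version of (\ref{tri}) and Lemma \ref{chain}(b) yield
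\begin{equation*}
\Hq(A+\tau T_j)\lesssim\Hq(A+N)+\Hq(-\tau T_j+N)-\Hq(N)\lesssim\Hq(A+N)+\rho .
\end{equation*}
We replace all these terms in turn. With $\nu=\sum_{3\le j<m}|c_j|$, the result is
\begin{equation}\label{dec}
\Hq(A_-\pm U_m)\lesssim\Hq(T_0+c_1T_1+c_2T_2+R\pm U_m)+\nu\rho .
\end{equation}
Here $R$ is a sum of $2\nu$ signed copies of vectors $U_j$, with indices in $[2,m-4]$ and within distance $1$ of an occupied block. Since $T_0,T_1,T_2$ belong to different users, all summands on the right-hand side of (\ref{dec}) are independent.

\textit{Absorbing the extra terms.} By (\ref{mono}), we may add independent summands that complete $T_0+c_1T_1$ to a copy $B$ of $\sum_{j\in[0,m-2]\setminus\mathcal O}U_j$. If $j=2$ or $j$ is an index occurring in $R$, then $[j-2,j+2]\subseteq[0,m-2]\setminus\mathcal O$. Lemma \ref{chain}(c) thus allows us to delete $c_2T_2$ and the summands of $R$, one at a time, at a total cost of $3(|c_2|+2\nu)\rho$. Bounding the remaining entropy $\Hq(B\pm U_m)$ by Lemma \ref{chain}(a) proves (\ref{half}).

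By $(*)$, the mirror image of this argument applies to $A_+$. It gives (\ref{half}) with $\Gamma(m,3d+2)$ and the indices larger than $m$. Inserting both bounds into (\ref{cut}) and using (\ref{gamma}), we obtain
\begin{equation*}
\ell_1\lesssim\Gamma(0,3d+2)+(14s-|\mathcal O|)\rho .
\end{equation*}
As $\rho\gtrsim0$, (\ref{count}) implies (\ref{goal}).

\subsection{Modular schemes and the bound $\DoF\ge D(d)$}
A \emph{scheme} over $\Z$ or $\Z/M\Z$ is a sequence $(x_j)_{j\in\Z}$ of independent, finitely valued symbols in that ring, all but finitely many of them zero. It defines the Laurent polynomials
\begin{equation*}
V_1=\sum_kx_{3k}t^k,\qquad V_3=\sum_kx_{3k+1}t^k,\qquad V_2=\sum_kx_{3k+2}t^k .
\end{equation*}
We form $J_1,J_2,J_3$ with $t$ in place of $h$. Their coefficients are the sums $x_j+x_{j+1}$ with $j\equiv1,0,2\pmod3$, respectively. Write $v=V_1$ and $w=J_1$, with coefficients $v_k$ and $w_k$. Set
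\begin{equation*}
\ell_1=H(Pv+Qw),\qquad\ell_i=H(V_i)+H(J_i),\quad i=2,3,
\end{equation*}
and define $r$ and $\Delta$ as in (\ref{defs}), with $H$ in place of $\Hq$. Since $h$ is transcendental and $g_2,g_3\notin\Q(h)$, substituting $t=h$ in a scheme over $\Z$ gives inputs whose output entropies are the $\ell_i$. Hence, by Proposition \ref{ach},
\begin{equation}\label{ratio}
\DoF\ge r/\max_i\ell_i\qquad\text{for every nonconstant scheme over }\Z .
\end{equation}

We measure a scheme by its \emph{surplus}
\begin{equation*}
\mathcal E:=(2d+1)r-d(\ell_1+\ell_2+\ell_3)-\ell_2 .
\end{equation*}
Let $\theta:=H(v,w\,|\,Pv+Qw)$. Then $r=\sum_iH(V_i)-\theta$ and $\sum_i\ell_i=2\sum_iH(V_i)+\Delta-\theta$. Substituting gives
\begin{equation}\label{surplus}
\mathcal E=\Omega-d\Delta-(d+1)\theta,
\end{equation}
where
\begin{equation*}
\Omega=\sum_k\big[H(x_{3k})+H(x_{3k+1})-H(x_{3k}+x_{3k+1})\big],\qquad\Delta=\sum_j\big[H(x_j+x_{j+1})-H(x_j)\big].
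\end{equation*}

We use two operations on schemes. First, independent schemes with coprime moduli can be combined by the Chinese remainder theorem, and all the above quantities then add. Second, a scheme over $\Z/M\Z$ can be lifted to $\Z$ by taking representatives in $[0,M)$. After lifting, the residue of a coefficient of $J_i$ or of $Pv+Qw$ leaves only boundedly many possibilities for that coefficient. Lifting therefore changes each quantity by $O(1)$, with a constant that depends only on $P$, $Q$, and the set of indices in use.

Call a prime $p$ \emph{good} if $p\nmid a_db_0$ and $P,Q$ are coprime modulo $p$. All but finitely many primes are good. Call an interval $\mathcal I\subset\Z$ \emph{admissible} if it contains exactly $d$ of the pairs $\{3k,3k+1\}$. Every interval with $3d+1$ elements is admissible.

\begin{lemma}\label{kernel}
Let $p$ be good and $\mathcal I$ admissible. Let $v,w$ be Laurent polynomials over $\Z/p\Z$ such that $v_k=0$ unless $3k\in\mathcal I$, and $w_k=0$ unless $\mathcal I$ meets $\{3k+1,3k+2\}$. If $Pv+Qw=0$, then $v=w=0$.
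\end{lemma}
\begin{IEEEproof}
Otherwise $v=Qu$ and $w=-Pu$ for a Laurent polynomial $u\ne0$. Let $k\le k'$ be the lowest and highest exponents in $u$. Then $v_k\neq0$ and $w_{k'+d}\neq0$. Thus $\mathcal I\supseteq[3k,3(k+d)+1]$, and this interval contains $d+1$ of the pairs.
\end{IEEEproof}

The \emph{string} on an admissible interval $\mathcal I$ is the scheme with $x_j$ uniform modulo a good prime $p$ for $j\in\mathcal I$, and zero elsewhere. It has $\theta=0$ by Lemma \ref{kernel}, $\Delta=\log p$, and $\Omega=d\log p$, so that $\mathcal E=0$. Counting symbols and nonzero sums $x_j+x_{j+1}$ gives
\begin{equation}\label{table}
\begin{array}{c|c}
\mathcal I&(\ell_1,\ell_2,\ell_3)/\log p\\\hline
{[0,3d]}&(2d+1,\,2d+1,\,2d+1)\\
{[-1,3d-2]}&(2d+1,\,2d,\,2d)\\
{[-2,3d]}&(2d+2,\,2d+3,\,2d+2)\\
{[0,3d-1]}&(2d,\,2d,\,2d+1).
\end{array}
\end{equation}
The first string is the scheme of \cite{CJ} and has $r=(3d+1)\log p$. Lifting it and letting $p\to\infty$ in (\ref{ratio}) proves $\DoF\ge D(d)$, which completes the proof of (i). The other three strings allow us to turn a positive surplus into a DoF gain.

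\begin{lemma}\label{gain}
Let $c>0$. Suppose that for every sufficiently large prime $p$ there is a scheme modulo a power of $p$ with $\mathcal E\ge c$, supported on a finite index set independent of $p$. Then $\DoF>D(d)$.
\end{lemma}
\begin{IEEEproof}
Combine the schemes for $q$ distinct primes, and let $\ell_1,\ell_2,\ell_3$ refer to the combination. For large $\ell^*$, Bertrand's postulate provides distinct good primes $p_1,p_2,p_3$, not used so far, with $\ell^*\le\ell_i+\log p_i\le\ell^*+4$. Adjoin the last three strings of (\ref{table}), taken modulo $p_1,p_2,p_3$, respectively. The surplus remains at least $qc$, and the three output entropies now differ by at most $4$. After lifting to $\Z$, we have
\begin{equation*}
(2d+1)r-(3d+1)\max_i\ell_i\ge qc-O(1),
\end{equation*}
with a constant independent of $q$. Take $q$ large and apply (\ref{ratio}).
\end{IEEEproof}

\subsection{Proof of (ii)}
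We verify the hypothesis of Lemma \ref{gain} for each of the three ways in which $(*)$ can fail. Symbols that are not specified are zero.

\textit{Case 1: $b_d\notin\{0,a_d\}$.} Work modulo $p$. Let $x_0,\dots,x_{3d-1}$ be uniform, and let $x_{3d}$ and $x_{3d+1}$ be Bernoulli with parameters $\alpha=1/(4d+4)$ and $\beta$, respectively. With $\varepsilon=H(x_{3d}+x_{3d+1})-H(x_{3d})$, we find
\begin{equation*}
\Delta=\log p+\varepsilon,\qquad\Omega=d\log p+H(x_{3d+1})-\varepsilon .
\end{equation*}
As $\beta\to0$, we have $H(x_{3d+1})=\beta\log(1/\beta)+O(\beta)$. The only value of $x_{3d}+x_{3d+1}$ outside $\{0,1\}$ has probability $\alpha\beta$, so $\varepsilon=\alpha\beta\log(1/\beta)+O(\beta)$.

Once $x_{3d+1}$ is known, $Pv+Qw$ determines $(v,w)$ by Lemma \ref{kernel} for $[0,3d]$. Reading off the coefficient of $t^{2d}$ therefore gives
\begin{equation*}
\theta\le H(x_{3d+1}\,|\,a_dx_{3d}+b_dx_{3d+1}).
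\end{equation*}
For large $p$, the right-hand side vanishes unless $b_d=-a_d$, in which case it equals $\alpha\beta\log(1/\beta)+O(\beta)$. By (\ref{surplus}), $\mathcal E\ge\frac12\beta\log(1/\beta)-O(\beta)$, uniformly in large $p$. This is positive for a small fixed $\beta$.

\textit{Case 2: $|b_0|>1$.} Expand $P/Q=\sum_{k\ge0}\gamma_kt^k$, where $\gamma_k\in b_0^{-k-1}\Z$. A theorem of Fatou \cite{Fat} states that if a quotient of polynomials that are coprime in $\Z[t]$ has a power series with integer coefficients, then its denominator has constant term $\pm1$. Hence there is a least $\kappa$ with $\gamma_\kappa\notin\Z$.

Put $m=3\kappa+3$ and work modulo $p^m$. For $l=1,\dots,m$, we place a string on $\mathcal I_l=[l,l+3d]$ in the $l$-th base-$p$ digit, and we add one binary symbol. Specifically, $x_0$ is uniform on $\{0,1\}$, and
\begin{equation*}
x_j=\sum_{l\,:\,j\in\mathcal I_l}\xi_{j,l}\,p^{l-1},\qquad j\ge1,
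\end{equation*}
where the $\xi_{j,l}$ are independent and uniform on $\{0,\dots,p-1\}$. Note that $0\le x_j\le p^j$ for $j\ge0$.

For $j\ge0$, consider the digits of $x_j+x_{j+1}$ in those positions $l$ for which $\mathcal I_l$ misses $\{j,j+1\}$. They all vanish, except for a possible carry bit in position $j+2$. This carry requires $\xi_{j+1,j+1}=p-1$ and so has probability at most $1/p$. Thus all carry bits together have entropy $o(1)$ as $p\to\infty$. Counting digits, we obtain
\begin{equation}\label{digits}
\Delta\le m\log p+o(1),\qquad\Omega\ge dm\log p+1-o(1).
\end{equation}
The additional bit in $\Omega$ is $H(x_0)$; in $\Delta$ it cancels against $H(x_{-1}+x_0)$.

It remains to bound $\theta$. Divide $Pv+Qw$ by $Q$ as a power series over $\Z/p^m\Z$. The coefficient of $t^\kappa$ reveals the residue modulo $p^m$ of the integer
\begin{equation*}
z=b_0^{\kappa+1}\Big(x_{3\kappa+1}+x_{3\kappa+2}+\sum_{k=0}^\kappa\gamma_kx_{3(\kappa-k)}\Big).
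\end{equation*}
Since $|z|=O(p^{m-1})$, this residue determines $z$ for large $p$. By the choice of $\kappa$, the number $z/b_0^{\kappa+1}$ is an integer if and only if $x_0=0$. Hence $Pv+Qw$ determines $x_0$.

Now suppose that two distinct outcomes $(v,w)$ and $(v',w')$ have the same value of $Pv+Qw$ and the same carry bits. They also have the same $x_0$. Let $l$ be the lowest digit position in which any of their coefficients differ. The reduction of $p^{1-l}(v-v',w-w')$ modulo $p$ is nonzero and satisfies the hypotheses of Lemma \ref{kernel} for $\mathcal I_l$, a contradiction. So $\theta$ is at most the entropy of the carry bits. Together with (\ref{surplus}) and (\ref{digits}), this gives $\mathcal E\ge1-o(1)$.

\textit{Case 3: $|a_d|>1$.} Expand $Q/P=\sum_{k\ge0}\gamma_kt^{-k}$, where $\gamma_k\in a_d^{-k-1}\Z$. The polynomials $t^dQ(1/t)$ and $t^dP(1/t)$ are coprime in $\Z[t]$, and the latter has constant term $a_d$. Fatou's theorem again gives a least $\kappa$ with $\gamma_\kappa\notin\Z$.

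Construct $(x_j)$ as in Case 2 for this $\kappa$, and use the reflected scheme $(x_{1-j})_{j\in\Z}$. The reflection permutes the pairs $\{3k,3k+1\}$, so (\ref{digits}) continues to hold. Now $v_{-k}=x_{3k+1}$ and $w_{-k}=x_{3k-1}+x_{3k}$; in particular, $w_0=x_0$. The coefficient of $t^{-\kappa}$ in $(Pv+Qw)/P$ reveals the residue of the integer
\begin{equation*}
a_d^{\kappa+1}\Big(x_{3\kappa+1}+\sum_{k=0}^\kappa\gamma_k\big(x_{3(\kappa-k)-1}+x_{3(\kappa-k)}\big)\Big)=O(p^{m-1}),
\end{equation*}
which determines $x_0$ as before. The lowest-digit argument, applied to the admissible intervals $1-\mathcal I_l$, gives $\theta=o(1)$. Again $\mathcal E\ge1-o(1)$.

\subsection{Proof of (iii)}
For a positive integer $M$, let $\varphi_M(k)=(\max\{M-|k|,0\})^2$ and $\Phi=\sum_{k\in\Z}\varphi_M(k)\ge2M^3/3$. Let $\zeta_M$ have probability mass function $\varphi_M/\Phi$. We first show that, for an integer $1\le A\le M$ and an independent integer-valued $X$ with $|X|\le A$,
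\begin{equation}\label{smooth}
H(X+\zeta_M)-H(\zeta_M)\le140A^2/M^2 .
\end{equation}
Fix a value $x$ of $X$, and let $\mu(k)=\varphi_M(k-x)/\Phi$ and $\psi(k)=\varphi_{M+A}(k)/\Phi$. Then $0\le\sqrt\psi-\sqrt\mu\le2A/\sqrt\Phi$. Consequently $(\mu-\psi)^2/\psi\le16A^2/\Phi$ on the support of $\psi$, which has fewer than $4M$ points. Using $\ln y\le y-1$, the relative entropy of $\mu$ with respect to $\psi/\sum\psi$, in nats, is
\begin{equation*}
\sum\mu\ln\frac\mu\psi+\ln\sum\psi\le\sum\frac{(\mu-\psi)^2}{\psi}\le\frac{96A^2}{M^2}.
\end{equation*}
The left-hand side of (\ref{smooth}) equals $I(X;X+\zeta_M)$, which is at most the average of these relative entropies. As $96/\ln2<140$, (\ref{smooth}) follows.

Now take $M=\lceil21\sqrt d\,\rceil$ and work modulo a large prime $p$. Let $x_0$ be uniform on $\{0,1\}$, let $x_1$ and $x_2$ be distributed as $\zeta_M$ and $\zeta_{M^2}$, and let $x_3,\dots,x_{3d+2}$ be uniform. The constant coefficient of $Pv+w$ is $a_0x_0+x_1+x_2$. It determines $x_0$, because $|x_1+x_2|<M+M^2\le506d<|a_0|/2$. Lemma \ref{kernel} for $[1,3d+2]$ then gives $\theta=0$.

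By (\ref{smooth}), the quantities $\varepsilon_j=H(x_{j-1}+x_j)-H(x_j)$, $j=1,2$, are at most $140/M^2$. Since $\Delta=\log p+\varepsilon_1+\varepsilon_2$ and $\Omega=d\log p+1-\varepsilon_1$, we get
\begin{equation*}
\mathcal E=1-(d+1)\varepsilon_1-d\varepsilon_2\ge1-\frac{420d}{441d}>0 .
\end{equation*}
Lemma \ref{gain} completes the proof of Theorem \ref{thm1}.

\section{PROOF OF THEOREM \ref{thm2}}\label{sec2}

\subsection{The lower bound}
The numbers $1,h,\dots,h^{d-1}$ are linearly independent over $\Q$. Otherwise every element of $\Q(h)$, including $g_i$, would be a rational polynomial in $h$ of degree less than $d$. Let $V_1$ be a combination of $1,\dots,h^{d-1}$, and let $V_2,V_3$ be combinations of $1,\dots,h^{d-2}$, with all coefficients independent and uniform on $\{0,\dots,M-1\}$.

Each output $g_jV_j+J_j$ determines $V_j$, since a collision would give a representation of $g_j$ of degree less than $d$. The numerator in Proposition \ref{ach} is therefore $(3d-2)\log M$. Counting coefficients shows that the denominator is at most $(2d-1)\log(2M)$. Letting $M\to\infty$ yields $\DoF\ge D(d-1)$.

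\subsection{The upper bound}
Let $L=\lceil\log s\rceil\ge1$ and $\lambda=d+4L+5$. By Lemma \ref{fano}, it suffices to prove that every triple satisfies
\begin{equation}\label{goal2}
r_i\lesssim(\lambda+7L)\Delta .
\end{equation}

\textit{Reduction to stable triples.} For a triple $V$, put $G(V)=\sum_jH(V_j)$ and $F(V)=\lambda\Delta(V)-G(V)$. By \emph{side information} we mean a finitely valued random variable $S$ given which $V_1,V_2,V_3$ remain independent. We write $F(V|S)$ for the average of $F$ over the conditional distributions, and similarly for the other functionals. Call $V$ \emph{stable} if $F(V|S)\ge F(V)$ for all side information $S$.

For every triple $V$, some side information $S$ minimizes $F(V|S)$. Indeed, choosing $S$ amounts to writing the distribution of $V$ as a finite mixture of product distributions on its support. These product distributions form a compact set on which $F$ is continuous, so the convex hull of the graph of $F$ is compact. For a minimizing $S$, every conditional distribution is stable, as $S$ could otherwise be improved by refining it. Moreover, $F(V|S)\le F(V)$ gives
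\begin{equation*}
0\le I(V;S)=G(V)-G(V|S)\le\lambda\big[\Delta(V)-\Delta(V|S)\big].
\end{equation*}
Conditioning on $S$ decreases $\ell_i$ by at most $I(V;S)$ and does not increase $\Hq(J_i)$. If (\ref{goal2}) holds for stable triples, it follows that
\begin{equation*}
r_i(V)\le r_i(V|S)+I(V;S)\lesssim(\lambda+7L)\Delta(V|S)+\lambda\big[\Delta(V)-\Delta(V|S)\big]\le(\lambda+7L)\Delta(V).
\end{equation*}
We may hence assume that $V$ is stable.

\textit{Growth of sums.} Let $W$ be a triple independent of $V$. Then $S=V+W$ is side information for $V$. If $f$ is one of the six linear forms defining $V_1,V_2,V_3,J_1,J_2,J_3$, then
\begin{equation*}
\Hq(f(V))+\Hq(f(W))\approx H\big(\lfloor f(S)\rfloor,\lfloor f(V)\rfloor\big)\ge\Hq(f(S))+\Hq(f(V)\,|\,S),
\end{equation*}
with equality throughout for the three coordinate forms. Since the $J_j$ enter $F$ with positive weight, $F(V)+F(W)\gtrsim F(V+W)+F(V|S)$. Stability thus implies
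\begin{equation}\label{petridis}
F(V+W)\lesssim F(W).
\end{equation}

Let a superscript $(q)$ denote a sum of $2^q$ independent copies, and put $\Delta_q=\Delta(V^{(q)})$ and $G_q=G(V^{(q)})$. By (\ref{tri}), $\Hq(U_j^{(q+1)})\lesssim2\Hq(U_j^{(q)}+U_{j+1}^{(q)})-\Hq(U_{j+1}^{(q)})$. Summing over $j=0,1,2$ gives the second inequality in
\begin{equation*}
\lambda(\Delta_{q+1}-\Delta_q)\lesssim G_{q+1}-G_q\lesssim2\Delta_q,
\end{equation*}
and the first follows from $2^q$ applications of (\ref{petridis}). Hence $\Delta_{q+1}\lesssim(1+2/\lambda)\Delta_q$. With $\Delta^*:=e^{4L/\lambda}\Delta_0$, we conclude that
\begin{equation}\label{growth}
\Delta_q\lesssim\Delta^*,\qquad G_{q+1}-G_q\lesssim2\Delta^*,\qquad0\le q\le2L .
\end{equation}

\textit{Bounding the output entropy.} Let $j_0=-1$ if $i=2$, and $j_0=0$ otherwise. Then
\begin{equation*}
Q(h)(g_iV_i+J_i)=\sum_{j=j_0}^{j_0+3d+3}c_jT_j
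\end{equation*}
with integers $c_j$ whose absolute values sum to at most $s\le2^L$ on each residue class modulo $3$. Further, $T_{j_0}$ is a dilate of the input of a user other than $i$, so $\Hq(U_{j_0})\lesssim\Hq(J_i)$. Let $N=\sum_{j=j_0}^{j_0+3d+3}U_j^{(2L)}$ be independent of $V$. Apply Lemma \ref{chain}(a) and (\ref{gamma}) to $V^{(2L)}$. Together with (\ref{growth}), they give
\begin{equation}\label{noise}
\Hq(N)\lesssim\Hq(U_{j_0})+(G_{2L}-G_0)+(d+1)\Delta_{2L}\lesssim\Hq(J_i)+(d+4L+1)\Delta^*.
\end{equation}

By (\ref{kv}), the entropy increments obtained by adding successive independent copies of $U_j$ are nonincreasing, up to $O(n)$. Therefore
\begin{equation*}
\delta_j:=\Hq(T_j+U_j^{(L)})-\Hq(U_j^{(L)})\lesssim2^{1-L}\big[\Hq(U_j^{(L)})-\Hq(U_j^{(L-1)})\big],
\end{equation*}
and so $\sum_j|c_j|\delta_j\lesssim2(G_L-G_{L-1})\lesssim4\Delta^*$.

Write $\sum_jc_jT_j=A-B$, where $A=\sum_{c_j>0}c_jT_j$ and $B=\sum_{c_j<0}|c_j|T_j$. As $|c_j|\le2^L$, each of the $|c_j|$ terms $T_j$ in $A$ can be paired with its own copy of $U_j^{(L)}$ inside $N$. The remainder of $N$ is paired with zero. Then (\ref{multi}) gives $\Hq(A+N)-\Hq(N)\lesssim\sum_{c_j>0}c_j\delta_j$, and the analogous bound holds for $B$. The dependent version of (\ref{tri}) now yields
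\begin{equation*}
\ell_i\approx\Hq(A-B)\lesssim\Hq(N)+\sum_j|c_j|\delta_j\lesssim\Hq(N)+4\Delta^*.
\end{equation*}
Combined with (\ref{noise}), this shows that $r_i\lesssim\lambda\Delta^*$. Finally, $4L/\lambda\le1$, so $\lambda e^{4L/\lambda}\le\lambda+4(e-1)L\le\lambda+7L$. This establishes (\ref{goal2}) and completes the proof.

\end{document}
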